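\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\numberwithin{equation}{section}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Separating model outliers from sampling outliers\\ in the Fay-Herriot model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} An outlying small area calls for its direct estimate if the random effect is extreme, and for its synthetic estimate if the sampling error is extreme. Robust versions of the Fay-Herriot model usually decide between these cases by assumption. This article determines when the data can decide. The random effects and the standardized sampling errors are both taken to be normal scale mixtures, with unknown mixing distributions common to all areas. The random effects may have arbitrarily heavy tails, and the sampling errors have a bounded moment of order $p>2$. The nominal sampling variances $D_1,\dots,D_m$ lie between two positive constants, and the covariates have leverages of order $1/m$. Under these conditions, the risk of the Bayes estimator that knows both distributions can be approached uniformly if and only if $V=\sum_i(D_i-\bar D)^2$ tends to infinity. When the $D_i$ fill out their range, the minimax excess risk per area is $(1+V)^{-\min(1-2/p,\,1/2)}$, up to a power of $\log(2+V)$. When the variance multipliers of the sampling errors are bounded, it is $(1+V)^{-1/2}$ in the same sense, for every configuration of the $D_i$. A single estimator, which does not use $p$, attains these rates.

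\section{Introduction}

Surveys are often asked to provide estimates for areas in which they have few observations. The usual remedy is to combine each direct estimate with a regression prediction fitted to all the areas. In the model of Fay and Herriot (1979), the direct estimate $Y_i$ of the $i$th small area mean $\theta_i$ satisfies
\begin{equation}\label{fh}
Y_i=\theta_i+e_i,\qquad \theta_i=x_i^T\beta+v_i,\qquad i=1,\dots,m,
\end{equation}
with independent sampling errors $e_i\sim N(0,D_i)$ and random effects $v_i\sim N(0,A)$. The $D_i$ and the $r\times1$ vectors $x_i$ are known. The Bayes estimator moves $Y_i$ toward the synthetic value $x_i^T\beta$ by the fraction $D_i/(D_i+A)$ of the residual.

A few outlying areas can inflate the estimate of $A$ and remove this shrinkage everywhere. Datta and Lahiri (1995) responded by giving the $v_i$ a normal scale mixture distribution with a specified mixing distribution, and Xie et al.\ (2007) used the $t$ family. Chakraborty, Datta and Mandal (2015) avoided specifying the mixing distribution by fitting a mixture with two components. Bhadra and Polson (2026) studied the horseshoe. In these models the sampling errors remain normal, so a very large residual is attributed to $v_i$ and the area essentially keeps its direct estimate.

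Bell and Huang (2006) pointed out that the same residual may come from $e_i$, for instance because $D_i$ understates the sampling variance. The right action is then the opposite one: the direct estimate should be discarded. Only the sum $v_i+e_i$ is seen, once for each area. Chakraborty et al.\ (2015) discuss this dilemma, note that the fitted data do not readily resolve it, and treat the case of outliers in the random effects.

In this paper we allow both kinds of outliers at once and leave both mixing distributions unknown. We show that the possibility of resolving the dilemma depends on one known number,
\begin{equation}\label{V}
V=\sum_{i=1}^m(D_i-\bar D)^2,\qquad \bar D=\frac1m\sum_{i=1}^mD_i .
\end{equation}
Suppose that the $D_i$ lie between two positive constants, the leverages are of order $1/m$, and the sampling errors have a bounded moment of order $p>2$. Then the average excess risk over the Bayes estimator with known parameters can be made uniformly small if and only if $V\to\infty$. In particular, two distinct sampling variances, each shared by many areas, are enough. We also find the minimax rate, up to logarithms, in two cases: for every $p$ when the $D_i$ fill out their range, and for every configuration of the $D_i$ when the sampling variances are inflated by bounded factors. No replicate observations and no moments of the random effects are needed.

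Most of the theory of nonparametric empirical Bayes estimation of means takes the error distribution as known. Jiang and Zhang (2009) and Soloff et al.\ (2025) bounded the excess risk under normal errors, and Chen and Wu (2026) and Liu (2026) obtained its exact order for several classes of priors. Chen, Deb and Ignatiadis (2026) allow errors that are approximately normal, at a cost that reflects the quality of the approximation. Ignatiadis et al.\ (2023) allow an unknown error distribution, but use replicates for each unit.

The closest work on identification concerns random coefficient regression, since our model has a random intercept and a random coefficient of $D_i^{1/2}$. Beran and Hall (1992) estimated the distributions of independent random coefficients. Hoderlein and Mammen (2007) showed that derivatives of conditional quantiles identify conditional average effects, and Gaillac (2024) used this kind of identity to predict individual coefficients when the regressor varies continuously. Our formula (\ref{tweedie}) is a case of that identity. What is new here is the necessary and sufficient condition for fixed designs, and the rates, which are uniform over all mixing distributions of the random effects.

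Several of our tools are borrowed. Optimizing a posterior mean over a confidence set for the marginal distribution is the $F$-localization of Ignatiadis and Wager (2022). Iterating a relation between characteristic functions toward the origin is a classical device of characterization theory (Kagan et al., 1973). Polynomial approximation was used by Chen and Wu (2026) to pass from densities to derivatives, and by Han et al.\ (2026) to study normal scale mixtures on the logarithmic scale.

Section~\ref{sec:model} introduces the model and gives the lower bound. Section~\ref{sec:est} defines the estimator, and Section~\ref{sec:perf} gives its performance. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\section{Normal mixture model for both errors}\label{sec:model}

We keep the two equations in (\ref{fh}) and suppose that
\begin{equation}\label{model}
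v_i=A_i^{1/2}Z_{1i},\qquad e_i=(D_iW_i)^{1/2}Z_{2i},\qquad A_i\sim H,\quad W_i\sim G,
\end{equation}
where the $Z_{1i},Z_{2i}$ are standard normal and all the variables $A_i,W_i,Z_{1i},Z_{2i}$ are independent. A large $A_i$ produces a model outlier, and a large $W_i$ produces a sampling outlier. The model of Chakraborty et al.\ (2015) has a two-point $H$ and $W_i=1$. Sampling errors with a $t$ distribution, as in Bell and Huang (2006), correspond to an inverse gamma $G$.

We let $H$ be any distribution on $[0,\infty)$. Fix $M\ge2$. For $2<p<\infty$, let $\mathcal G_p$ consist of the distributions on $(0,\infty)$ with $(EW^{p/2})^{2/p}\le M$, and let $\mathcal G_\infty$ consist of those on $(0,M]$. We assume throughout that
\begin{enumerate}[(C1)]
\item $0<a\le D_i\le b<\infty$ for all $i$.
\end{enumerate}

Let $\phi_s$ be the $N(0,s)$ density, and write $s=A+DW$ with independent $A\sim H$ and $W\sim G$. Define
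\begin{equation}\label{fB}
f(y,D)=E\,\phi_s(y),\qquad B(y,D)=\frac{E\{(DW/s)\,\phi_s(y)\}}{f(y,D)} .
\end{equation}
The residual $R_i=Y_i-x_i^T\beta$ has density $f(\cdot,D_i)$. If $(\beta,H,G)$ were known, the Bayes estimator of $\theta_i$ would be
\begin{equation}\label{bayes}
\theta_i^B=Y_i-E(e_i\mid Y_i)=Y_i-B(R_i,D_i)R_i .
\end{equation}
The shrinkage coefficient $B$ is near one where residuals are mostly due to sampling error, and near zero where they are mostly due to the random effect. We judge an estimator $\hat\theta$ by its excess risk per area, or regret,
\begin{equation}\label{regret}
\rho(\hat\theta)=\frac1m\sum_{i=1}^m\left\{E(\hat\theta_i-\theta_i)^2-E(\theta_i^B-\theta_i)^2\right\}=\frac1m\sum_{i=1}^mE(\hat\theta_i-\theta_i^B)^2 .
\end{equation}
This is meaningful even if $\theta_i$ has no moments, because $Y_i-\theta_i$ has finite variance. The minimax regret is
\[
\rho_p^*=\inf_{\hat\theta}\ \sup\{\rho(\hat\theta):\ \beta\in\mathbb R^r,\ H\text{ arbitrary},\ G\in\mathcal G_p\}.
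\]
Put $\gamma=\min(1-2/p,\,1/2)$.

\begin{thm}\label{thm:lower}
Under (C1), for any covariates and any $2<p\le\infty$,
\[
\rho_p^*\ge c\,(1+V)^{-\gamma},
\]
where $c>0$ depends only on $a$, $b$ and $p$.
\end{thm}

For $p\le4$ the proof is a quantitative form of the dilemma of Bell and Huang. It compares two models with two components each, one with the contamination in the random effects and one with it in the sampling errors. For $p>4$ a different difficulty dominates: when the random effects have variance of order $V^{1/2}$, even the mean of $W$ cannot be determined. If $V$ stays bounded, no number of areas makes the minimax regret small.

Two identities explain why unequal variances help. The first is
\begin{equation}\label{tweedie}
yB(y,D)f(y,D)=2D\,\frac{\partial}{\partial D}\int_y^\infty f(z,D)\,dz ,
\end{equation}
which follows from $\partial\phi_s/\partial s=\phi_s''/2$. Thus the shrinkage appropriate to a residual $y$ is determined by how much more often $y$ is exceeded in areas with larger $D$. For the second, let $\mathcal L_H$ and $\mathcal L_G$ be the Laplace transforms of $H$ and $G$. With $u=t^2/2$,
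\begin{equation}\label{factor}
\chi(u,D):=\int\cos(ty)f(y,D)\,dy=\mathcal L_H(u)\,\mathcal L_G(Du).
\end{equation}
The factor $\mathcal L_H$ cancels from the ratio of (\ref{factor}) at two values of $D$. Multiplying such ratios along a geometric sequence of values of $u$ recovers $\mathcal L_G$. The upper bounds rest on showing that these two operations are stable, however heavy the tails of $H$ may be.

\section{Estimation of the shrinkage coefficients}\label{sec:est}

We collect all parameter values that are compatible with the data, and shrink each area by the smallest amount that any of them recommends. If $V<3$ we simply take $\hat\theta_i=Y_i$. Otherwise put
\[
L=\log V,\qquad k=\lceil L^2\rceil,\qquad n_0=\lceil L^7\rceil .
\]
The {\em bins} are $[0,V^{-3}]$ and the $n_0$ intervals of equal logarithmic length that partition $(V^{-3},V^3]$. The {\em cells} are the $n_0$ intervals of equal length that partition $[\min_iD_i,\max_iD_i]$. Let $\mathcal P\subset\mathbb R^m$ be the space of vectors obtained by evaluating polynomials of degree at most $k$ at $D_1,\dots,D_m$. Let $\mathcal A$ consist of an orthonormal basis of $\mathcal P$ and, for each nonempty cell, the indicator vector of the areas in that cell, scaled to unit length.

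For a parameter value $(\tilde\beta,\tilde H,\tilde G)$, let $\tilde R_i=Y_i-x_i^T\tilde\beta$, and let $\tilde P_i(J)$ be the probability, under that value, that $|\tilde R_i|\in J$. Let $X$ have rows $x_i^T$, and let $\Pi_X$ be the projection onto its column space. We call the value {\em plausible} if $\tilde G$ has mean at most $V$,
\begin{equation}\label{sign}
\big\|\Pi_X(\sgn\tilde R_1,\dots,\sgn\tilde R_m)^T\big\|\le L,
\end{equation}
and, for every bin $J$ and every $\alpha\in\mathcal A$,
\begin{equation}\label{test}
\Big|\sum_i\alpha_i\big\{I(|\tilde R_i|\in J)-\tilde P_i(J)\big\}\Big|\le L\Big\{\sum_i\alpha_i^2\tilde P_i(J)\Big\}^{1/2}+L^2\|\alpha\|_\infty .
\end{equation}
By (\ref{bayes}), each plausible value recommends a correction $\tilde B(\tilde R_i,D_i)\tilde R_i$ for area $i$. Take the point nearest to zero in the smallest closed interval containing these corrections, truncate it to $[-V,V]$, and call the result $\hat e_i$. If no value is plausible, put $\hat e_i=0$. The proposed estimator is
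\begin{equation}\label{est}
\hat\theta_i=Y_i-\hat e_i .
\end{equation}
It is defined through projections of Borel sets and is therefore universally measurable. It does not use $p$, $M$, or any other constant appearing in our conditions.

\section{Performance of the proposed method}\label{sec:perf}

We impose the usual condition on the covariates:
\begin{enumerate}[(C1)]\setcounter{enumi}{1}
\item $X$ has full column rank and $x_i^T(X^TX)^{-1}x_i\le\kappa/m$ for all $i$, where $\kappa\ge1$.
\end{enumerate}
In the following statements $c_0$ is an absolute constant.

\begin{thm}\label{thm:all}
Assume (C1) and (C2), and let $2<p\le\infty$. For all $\beta$, all $H$ and all $G\in\mathcal G_p$, the estimator (\ref{est}) satisfies
\begin{equation}\label{all}
\rho(\hat\theta)\le C\{\log(2+V)\}^{c_0}\,(1+V)^{-(1/2-1/p)} ,
\end{equation}
and, for every area,
\begin{equation}\label{safe}
E(\hat\theta_i-\theta_i)^2\le E(Y_i-\theta_i)^2+C/(1+V).
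\end{equation}
Here $C$ depends only on $a,b,\kappa,M$ and $p$.
\end{thm}

By (\ref{safe}), when $V$ is large no area has appreciably greater risk than under direct estimation. Combining (\ref{all}) with Theorem~\ref{thm:lower} answers the question raised in the Introduction.

\begin{cor}\label{cor}
Consider a sequence of designs satisfying (C1) and (C2) with fixed constants, and fix $M\ge2$ and $2<p\le\infty$. Then $\rho_p^*\to0$ if and only if $V\to\infty$. Moreover, $\rho_\infty^*$ is of order $(1+V)^{-1/2}$ up to a power of $\log(2+V)$.
\end{cor}

In applications the sampling variances usually take many values. The next condition expresses this.
\begin{enumerate}[(C1)]\setcounter{enumi}{2}
\item Every subinterval of $[\min_iD_i,\max_iD_i]$ that occupies a fraction $\ell\ge m^{-1/2}$ of its length contains at least $\eta\ell m$ of the $D_i$, where $\eta>0$.
\end{enumerate}
For large $m$ and suitable $\eta$, this holds for equally spaced $D_i$. It holds with probability tending to one for $D_i$ drawn independently from a density that is bounded away from zero on its supporting interval. The range of the $D_i$ is allowed to shrink as $m$ grows.

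\begin{thm}\label{thm:spread}
Assume (C1)--(C3), and let $2<p\le\infty$. For all $\beta$, all $H$ and all $G\in\mathcal G_p$, the same estimator satisfies
\[
\rho(\hat\theta)\le C\{\log(2+V)\}^{c_0}\,(1+V)^{-\gamma},
\]
where $C$ depends only on $a,b,\kappa,\eta,M$ and $p$. Hence $\rho_p^*$ is of order $(1+V)^{-\min(1-2/p,\,1/2)}$ up to a power of $\log(2+V)$.
\end{thm}

As an example, suppose that (C1)--(C3) hold and the $D_i$ fill a fixed interval, so that $V$ is of order $m$. If the sampling errors have a $t$ distribution with more than four degrees of freedom, the regret is at most $m^{-1/2}$ up to logarithms. With three degrees of freedom it is $O(m^{-1/3+\epsilon})$ for every $\epsilon>0$. These bounds hold whether the random effects are normal, contaminated normal, Cauchy or any other normal scale mixture, and the estimator is told neither distribution.

\section{Discussion}\label{sec:disc}

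A single residual does not reveal which kind of outlier produced it. The collection of residuals does reveal how much shrinkage a residual of that size deserves, because sampling outliers grow with $D_i$ and model outliers do not. For this purpose $V$, rather than $m$, is the effective sample size.

The conclusion depends on $H$ and $G$ being the same for all areas. If the distribution of the random effects could change freely with $D_i$, it could imitate that of the sampling errors. The estimator (\ref{est}) is a theoretical construction. Its logarithmic factors have not been optimized, and we do not offer an efficient algorithm for it.

One case of the rate remains open. If $p$ is finite and (C3) fails, as it does when the $D_i$ take only two values, our results place the exponent between $1/2-1/p$ and $\min(1-2/p,1/2)$. It would also be useful to know whether a hierarchical Bayes estimator with mixture priors for both $H$ and $G$ attains the rates found here.

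\section*{References}
\begin{enumerate}
\item Bell, W. R., and Huang, E. T. (2006). Using the $t$-distribution to deal with outliers in small area estimation. {\it Proceedings of Statistics Canada Symposium 2006}.
\item Beran, R., and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. {\it Annals of Statistics}, {\bf 20}, 1970-1984.
\item Bhadra, D., and Polson, N. (2026). Horseshoe priors for spatial small area estimation: regular variation, tail robustness, and deep learning. arXiv:2606.30659.
\item Chakraborty, A., Datta, G. S., and Mandal, A. (2015). A two-component normal mixture alternative to the Fay-Herriot model. arXiv:1510.04482.
\item Chen, J., Deb, N., and Ignatiadis, N. (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.
\item Chen, J., and Wu, Y. (2026). Sharp regret-Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
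\item Datta, G. S., and Lahiri, P. (1995). Robust hierarchical Bayes estimation of small area characteristics in the presence of covariates and outliers. {\it Journal of Multivariate Analysis}, {\bf 54}, 310-328.
\item Fay, R. E., and Herriot, R. A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it Journal of the American Statistical Association}, {\bf 74}, 269-277.
\item Gaillac, C. (2024). Predicting unobserved individual-level causal effects. Working paper.
\item Han, Y., Shetty, A., and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.
\item Hoderlein, S., and Mammen, E. (2007). Identification of marginal effects in nonseparable models without monotonicity. {\it Econometrica}, {\bf 75}, 1513-1518.
\item Ignatiadis, N., Saha, S., Sun, D. L., and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. {\it Journal of the American Statistical Association}, {\bf 118}, 987-999.
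\item Ignatiadis, N., and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. {\it Journal of the American Statistical Association}, {\bf 117}, 1149-1166.
\item Jiang, W., and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Annals of Statistics}, {\bf 37}, 1647-1684.
\item Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). {\it Characterization Problems in Mathematical Statistics}. Wiley, New York.
\item Liu, J. (2026). Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.
\item Soloff, J. A., Guntuboyina, A., and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. {\it Journal of the Royal Statistical Society, Series B}, {\bf 87}, 1-32.
\item Xie, D., Raghunathan, T. E., and Lepkowski, J. M. (2007). Estimation of the proportion of overweight individuals in small areas: a robust extension of the Fay-Herriot model. {\it Statistics in Medicine}, {\bf 26}, 2699-2715.
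\end{enumerate}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The constants $c,C$, and those implied by $\lesssim$, depend only on the quantities listed in the theorem being proved. We write $\psi(y,D)=yB(y,D)$ for the Bayes correction, and omit the argument $D$ when it is fixed.

\subsection*{Proof of Theorem~\ref{thm:lower}}

Take $\beta=0$ and two choices of $(H,G)$, labeled 0 and 1. Suppose that the Kullback-Leibler divergence between the two laws of $(Y_1,\dots,Y_m)$ is at most $1/2$. By Pinsker's inequality, the minimum of the two densities of $(Y_j)_{j\ne i}$ has integral at least $1/2$. Since $Y_i$ is independent of the other observations, every estimator satisfies
\begin{equation}\label{twopoint}
E_0(\hat\theta_i-\theta_i^B)^2+E_1(\hat\theta_i-\theta_i^B)^2\ge\frac14\int(\psi_0-\psi_1)^2\min(f_0,f_1)\,dy,
\end{equation}
with the functions evaluated at $D_i$. We also use the fact that the divergence between $N(0,s)$ and $N(0,s')$ is $\lesssim(s/s'-1)^2$ when $s/s'$ lies between two positive constants.

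First let $p<\infty$, $\epsilon=c_1/(1+V)$ and $S=\epsilon^{-2/p}$, with $c_1$ small. In model 0, let $A=0$, and let $W$ equal $S$ with probability $\epsilon$ and 1 otherwise. Then $EW^{p/2}\le2$, so $G\in\mathcal G_p$. In model 1, let $W=1$, and let $A$ equal $\bar D(S-1)$ with probability $\epsilon$ and 0 otherwise. The two densities of $Y_i$ are
\[
(1-\epsilon)\phi_{D_i}+\epsilon\phi_{D_iS}\qquad\text{and}\qquad(1-\epsilon)\phi_{D_i}+\epsilon\phi_{D_i+\bar D(S-1)} .
\]
The two larger variances lie in $[aS,bS]$ and differ by $(D_i-\bar D)(S-1)$. By convexity, the total divergence is at most $C\epsilon V\le1/2$. On $S\le y^2\le4S$ both densities are at least $c\epsilon S^{-1/2}$. There $B_0=1$, while
\[
B_1\le C\{S^{(p+1)/2}e^{-S/(2b)}+S^{-1}\}\le1/2
\]
if $c_1$ is small enough. Thus (\ref{twopoint}) is at least $c\epsilon S$, which is of order $(1+V)^{-(1-2/p)}$.

Next, for any $p$, let $S=C_1(1+V)^{1/2}$ with $C_1\ge4b$ large. Let $(A,W)=(S+\bar D,1)$ in model 0 and $(A,W)=(S,2)$ in model 1. The variances of $Y_i$ differ by $D_i-\bar D$, so the total divergence is at most $CV/S^2\le1/2$. Also $B_1-B_0\ge2D_i/(S+2b)-D_i/S\ge a/(3S)$. Integrating over $S\le y^2\le4S$ shows that (\ref{twopoint}) is at least $c/S$. The two bounds together prove the theorem. $\square$

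\subsection*{Preliminary results for the upper bounds}

Since $|\hat e_i|\le V$, Theorems~\ref{thm:all} and~\ref{thm:spread} are trivial for bounded $V$. We therefore assume that $V$ exceeds a large constant. Note that $V\lesssim m$. We write $U\preceq U'$ if $U\lesssim L^{j}U'$ for an absolute constant $j$. Put
\[
q=\min(p,4),\qquad y_1=V^{1/q},\qquad\text{so that}\qquad y_1^{2-q}=y_1^2/V=V^{-\gamma}.
\]
For $y>0$ let $\xi=y^2/s$ and $\varrho(\xi)=(\xi/2\pi)^{1/2}e^{-\xi/2}$, and define
\[
g(y,D)=yf(y,D)=E\varrho(\xi),\qquad N(y,D)=\psi(y,D)f(y,D)=E\{(DW/s)\varrho(\xi)\}.
\]
Then $0\le N\le g\le1$ and $B=N/g$. For $J\subset[0,\infty)$ put $P(J,D)=2\int_Jf(y,D)\,dy$ and $P_i(J)=P(J,D_i)$. A tilde marks the same quantities at another parameter value.

Let $h(y)=P([0,y],a)$. Since $f$ decreases in $y>0$, the function $h$ is continuous and concave, with $h(0)=0$. For $D\in[a,b]$ we have $A+aW\le A+DW\le(b/a)(A+aW)$, and therefore
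\begin{equation}\label{h}
(a/b)^{1/2}h(y)\le P([0,y],D)\le h(y),\qquad g(y,D)\le h(y).
\end{equation}

\begin{lem}\label{lem:basic}
\begin{enumerate}[(i)]
\item For all $(H,G)$, the functions $g(e^x,D)$, $P(J,D)$ for intervals $J$, and $\chi(u,D)$ for $u>0$ extend analytically to $|\mathrm{Im}\,x|<1/8$ and to $D$ in a fixed complex neighborhood of $[a/2,b]$. They and their first two derivatives in $(x,D)$ are bounded there by a constant.
\item For all $(H,G)$, if $D,D'\in[a,b]$ and $|\log(y'/y)|+|\log(D'/D)|\le\epsilon\lesssim1/L$, then
\[
|g(y',D')-g(y,D)|+|N(y',D')-N(y,D)|\lesssim L\epsilon\,g(y,D)+V^{-2}h(y).
\]
\item If $G\in\mathcal G_p$ and $\omega(y)=\min(1,y^{-q})$, then $N^2\lesssim\omega hg$ for $D\in[a,b]$. Consequently
\begin{equation}\label{signal}
\psi^2f\lesssim y\,\omega(y)h(y),\qquad \psi f\lesssim\omega(y)^{1/2}h(y).
\end{equation}
\end{enumerate}
\end{lem}

{\it Proof.} (i) If $|\mathrm{Im}\,x|\le1/4$ and $|\arg D|\le1/2$, then $\xi=e^{2x}/(A+DW)$ has $|\arg\xi|\le1$. In this sector both $\varrho(\xi)$ and the normal distribution function at $\xi^{1/2}$ are bounded. Also $|\chi|\le1$ for $\mathrm{Re}\,D>0$. Cauchy's estimates bound the derivatives.

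(ii) Split the expectations according to whether $\xi\le10L$. If it is, the logarithm of each integrand changes by $O(L\epsilon)$. If it is not, the integrands at both points are $\lesssim e^{-\xi/4}\le V^{-2}$. The latter event has probability at most $2h(y)$, since on it $N(0,s)$ gives mass at least $1/2$ to $[-y,y]$.

(iii) By the Cauchy-Schwarz inequality, $N^2\le g\,E\{(DW/s)^2\varrho(\xi)\}$. For $y\le1$ the expectation is at most $g\le h$. For $y>1$ use
\[
DW/s\le\max(1,\xi)\min(1,DW/y^2),\qquad\max(1,\xi)^2\varrho(\xi)\lesssim\min(1,yA^{-1/2}).
\]
By independence, and because $q/2\le2$, the expectation is
\[
\lesssim E(DW/y^2)^{q/2}\,E\min(1,yA^{-1/2})\lesssim y^{-q}h(y).
\]
The last step uses $y>1$ and the fact that $W\le2M$ with probability at least $1/2$. Finally $\psi^2f=yN^2/g$ and $\psi f=N$, which gives (\ref{signal}). $\square$

\begin{lem}\label{lem:interp}
Let $T$ be an interval of length $\ell$. Let $F$ be analytic, with $|F'|\le K$, on the disc of radius $2\ell$ about the midpoint of $T$, and real on $T$. Suppose that every subinterval of length $\ell/(4k^2)$ contains a point where $|F|\le\epsilon$. Then, on $T$,
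\[
|F|\lesssim\epsilon+K\ell2^{-k},\qquad|F'|\lesssim k^2(\epsilon/\ell+K2^{-k}).
\]
\end{lem}

{\it Proof.} The Taylor polynomial $F_k$ of degree $k$ at the midpoint satisfies $|F'-F_k'|\le K2^{-k}$ and $|F-F_k|\le K\ell2^{-k}$ on $T$. Markov's inequality for polynomials states that $\sup_T|F_k'|\le(2k^2/\ell)\sup_T|F_k|$. Hence $\sup_T|F_k|\le\epsilon+K\ell2^{-k}+\frac12\sup_T|F_k|$, and both claims follow. $\square$

Since $k\ge L^2$, the remainder $2^{-k}$ is smaller than any fixed power of $1/V$.

Define $\Delta_0$ by $h(\Delta_0)=L^2m^{-1/2}$, using the true $(H,G)$, and put $\Delta=4\kappa^{1/2}\Delta_0$. This nonrandom number may be large, but concavity gives
\begin{equation}\label{Delta}
h(\Delta)\preceq m^{-1/2},\qquad\Delta\,h(y)/y\preceq m^{-1/2}\quad\text{for }y\ge\Delta .
\end{equation}
For a bin $J$, let $\partial J$ be the set of nonnegative numbers within $\Delta$ of an endpoint of $J$.

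\begin{lem}\label{lem:good}
There is an event $\Omega$, of probability at least $1-e^{-cL^2}$, on which the true parameter is plausible and every plausible value satisfies $\max_i|\tilde R_i-R_i|\le\Delta$ and
\begin{align}
\Big|\sum_i\alpha_i\{P_i(J)-\tilde P_i(J)\}\Big|\le{}&L\Big\{\sum_i\alpha_i^2P_i(J)\Big\}^{1/2}+L\Big\{\sum_i\alpha_i^2\tilde P_i(J)\Big\}^{1/2}\nonumber\\
&+2\sum_i|\alpha_i|P_i(\partial J)+3L^2\|\alpha\|_\infty\label{close}
\end{align}
for all bins $J$ and all $\alpha\in\mathcal A$.
\end{lem}

{\it Proof.} Reparametrize so that $X^TX=mI$. Then $\|x_i\|^2\le\kappa$ and $r\le\kappa$. The true $G$ has mean at most $M\le V$. The true parameter satisfies (\ref{sign}) by Hoeffding's inequality, and each inequality (\ref{test}) by Bernstein's, except with probability $Ce^{-cL^2}$. Bernstein's inequality also gives
\begin{equation}\label{strip}
\sum_i|\alpha_i|I(|R_i|\in\partial J)\le2\sum_i|\alpha_i|P_i(\partial J)+L^2\|\alpha\|_\infty
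\end{equation}
with the same exceptional probability. The number of pairs $(J,\alpha)$ is $\preceq1$.

Fix a net of mesh $1/(4\kappa^{1/2})$, of bounded size, in the unit sphere of $\mathbb R^r$. For each $z$ in the net, $\sum_i(x_i^Tz)^2=m$, so at least $3m/(4\kappa)$ areas have $|x_i^Tz|\ge1/2$. By (\ref{h}) and Chernoff's bound, at least $cL^2m^{1/2}$ of these areas also have $0<R_i\sgn(x_i^Tz)<\Delta_0$, except with probability $e^{-cL^2}$. Let $\Omega$ be the intersection of all the events listed so far.

Suppose that $\Omega$ occurs and $\|\tilde\beta-\beta\|\ge4\Delta_0$. Let $z'$ be the direction of $\tilde\beta-\beta$, and let $z$ be the nearest point of the net. Every term of
\[
\sum_ix_i^Tz'\,(\sgn R_i-\sgn\tilde R_i)
\]
is nonnegative. For each of the areas just counted, $x_i^Tz'$ has the sign of $x_i^Tz$ and modulus at least $1/4$, so the residual changes sign and the term is at least $1/2$. The sum therefore exceeds $2Lm^{1/2}$, and $\tilde\beta$ cannot satisfy (\ref{sign}). Thus every plausible value has $\max_i|\tilde R_i-R_i|\le\Delta$. The indicators of $|\tilde R_i|\in J$ and $|R_i|\in J$ can then differ only if $|R_i|\in\partial J$. Now (\ref{close}) follows from (\ref{strip}) and two applications of (\ref{test}). $\square$

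We shall use twice the bound
\begin{equation}\label{shift}
\int_0^{y_1}\min\{\psi,(m/V)^{1/2}\Delta\}^2f\,dy\preceq V^{-\gamma}.
\end{equation}
It follows from (\ref{signal}) and (\ref{Delta}). Indeed, the range $y\le\Delta$ contributes at most $Ch(\Delta)\int_0^\infty y\omega(y)\,dy\preceq m^{-1/2}\lesssim V^{-\gamma}$. The remaining range contributes at most
\[
(m/V)^{1/2}\Delta\int_{\Delta<y<y_1}\psi f\,dy\preceq V^{-1/2}\int_0^{y_1}y\,\omega(y)^{1/2}dy\preceq V^{-1/2}y_1^{2-q/2}=V^{-\gamma}.
\]

The next lemma reduces the regret to one-sided bounds on $\tilde N$ and $\tilde g$.

\begin{lem}\label{lem:reduce}
Inequality (\ref{safe}) holds. Further, fix $i$ and evaluate all functions at $D_i$. Let $\delta(y)\ge1/V$ be nonrandom, and suppose that on $\Omega$ every plausible value satisfies
\[
N(y)-\tilde N(y)\preceq\delta(y),\qquad\tilde g(y)-g(y)\preceq\delta(y)
\]
whenever $\max(1/V,L\Delta)\le y\le y_1$. Then
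\begin{equation}\label{reduce}
E(\hat\theta_i-\theta_i^B)^2\preceq V^{-\gamma}+\int_{1/V}^{y_1}\min(\psi,\delta/f)^2f\,dy .
\end{equation}
\end{lem}

{\it Proof.} We have $|\hat e_i|\le V$ and $E|\psi(R_i)|^q\le E|e_i|^q\lesssim1$. By H\"older's inequality, the complement of $\Omega$ contributes $O(1/V)$ to $E(\hat\theta_i-\theta_i^B)^2$. On $\Omega$ the true parameter is plausible, so $\hat e_i$ lies between 0 and $\psi(R_i)$. Hence $E(\hat\theta_i-\theta_i^B)^2\le E(Y_i-\theta_i^B)^2+C/V$, which gives (\ref{safe}).

On $\Omega$, the event $|R_i|<1/V$ contributes at most $V^{-2}$, and by (\ref{signal}) the event $|R_i|>y_1$ contributes at most $Cy_1^{2-q}$. By symmetry it remains to consider $R_i=y\in[1/V,y_1]$. There the truncation at $V$ has no effect, and $\hat e_i$ is the positive part of the infimum of the plausible corrections. We claim that
\begin{equation}\label{pointwise}
0\le\psi(y)-\hat e_i\preceq\min\{\psi(y),\ \delta(y)/f(y)+\Delta\}.
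\end{equation}
This is clear if $y<L\Delta$, since $\psi(y)\le y$. Otherwise, take a plausible value and put $y'=\tilde R_i$, so that $|y'-y|\le\Delta\le y/L$. Lemma~\ref{lem:basic}(ii), applied to $(\tilde H,\tilde G)$, gives $\tilde N(y')\ge N(y)-\epsilon$ and $\tilde g(y')\le g(y)+\epsilon$ with $\epsilon\preceq\delta(y)+\Delta f(y)$. Hence $\tilde B(y')\ge B(y)-2\epsilon/g(y)$, and
\[
y'\tilde B(y')\ge\psi(y)-2\epsilon/f(y)-\Delta .
\]
This proves (\ref{pointwise}). Its right side is a nonrandom function of $y$. Integrating its square against $f$, and using (\ref{shift}) and $V\lesssim m$, gives (\ref{reduce}). $\square$

\subsection*{Proof of Theorem~\ref{thm:all}}

Only (\ref{all}) remains to be proved. In Steps 1--4 we work on $\Omega$ and fix a plausible value. The bounds do not depend on which one is chosen.

{\it Step 1: Bin probabilities.} Since $f$ is decreasing, $P_i(\partial J)\le2h(2\Delta)\preceq m^{-1/2}$. Thus the right side of (\ref{close}) is $\preceq1$ for every $\alpha\in\mathcal A$. Fix a bin $J$ and let $F(D)=P(J,D)-\tilde P(J,D)$. A function bounded and analytic on a fixed neighborhood of $[a,b]$ is within $Ce^{-ck}$ of a polynomial of degree $k-1$ on $[a,b]$, by Bernstein's approximation theorem. Applying this to $F'$ and integrating from $\bar D$, we can write
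\[
(F(D_1),\dots,F(D_m))^T=\mu+\nu,\qquad\mu\in\mathcal P,\quad|\nu_i|\le|D_i-\bar D|/V .
\]
Let $\Pi$ be the projection onto $\mathcal P$. We have $\|\nu\|\le1$, and $\|\Pi(\mu+\nu)\|\preceq1$ by (\ref{close}). So $\|\mu\|\preceq1$. As $|\mu_i|\le\Pi_{ii}^{1/2}\|\mu\|$, summing over the bins gives
\begin{equation}\label{eps}
\sum_J|P_i(J)-\tilde P_i(J)|\preceq\epsilon_i:=\Pi_{ii}^{1/2}+|D_i-\bar D|/V,\qquad\sum_i\epsilon_i^2\preceq1 .
\end{equation}
Define the nonrandom numbers
\[
\delta_i=\frac1V+\min_{j:\,D_j\ne D_i}\frac{\epsilon_i+\epsilon_j}{|D_i-D_j|}.
\]
Because $\sum_j(D_i-D_j)^2\ge V$, the square of this minimum is at most $2(m\epsilon_i^2+\sum_j\epsilon_j^2)/V$. Hence
\begin{equation}\label{meandelta}
\frac1m\sum_i\delta_i\preceq V^{-1/2}.
\end{equation}
Fix $i$ and a minimizing $j$. Write $D_-<D_+$ for the two values $D_i,D_j$, and $d=\log(D_+/D_-)$. Then $d$ is comparable to $|D_i-D_j|$, and $\epsilon_i+\epsilon_j\lesssim d\delta_i\lesssim\delta_i$.

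{\it Step 2: Characteristic functions.} Let $\Gamma$ be one of the two functions $(g-\tilde g)(\cdot,D_\pm)$, with $K=1$, or their difference, with $K=d$. By Lemma~\ref{lem:basic}(i), $\Gamma(e^x)$ and its derivative are $O(K)$ on a strip. By (\ref{eps}), $|\int_J\Gamma(y)\,dy/y|\preceq K\delta_i$ for every bin. By the mean value theorem, each bin other than the first contains a point where $|\Gamma|\preceq K\delta_i$. These bins have logarithmic length of order $L^{-6}$, so Lemma~\ref{lem:interp} applies on intervals of length $1/L$ in $x=\log y$. It gives
\begin{equation}\label{Gamma}
|\Gamma(y)|\preceq K\delta_i,\qquad V^{-3}\le y\le V^3 .
\end{equation}
Now consider $\int_0^\infty\cos(ty)\Gamma(y)\,dy/y$ for $V^{-2}\le t\le V^2$. On the first bin, replacing the cosine by one costs $O(Kt^2V^{-6})$. The part beyond $V^3$ is $O(K/(tV^3))$, on integrating by parts. Both errors are $O(K/V)$, and (\ref{Gamma}) controls the middle range. Put $Z=\chi-\tilde\chi$ and $U=[V^{-4}/2,V^4/2]$. We have shown that there is a $\delta$, with $\delta_i\le\delta\preceq\delta_i$, such that
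\begin{equation}\label{Z}
|Z(u,D_\pm)|\le\delta,\qquad|Z(u,D_+)-Z(u,D_-)|\le d\delta,\qquad u\in U .
\end{equation}

{\it Step 3: Separating the two factors.} Let $Q=\log(\mathcal L_{\tilde G}/\mathcal L_G)$. For $\tau\ge0$, Jensen's inequality gives $\mathcal L_G(ze^{-\tau})\le\mathcal L_G(z)^{\exp(-\tau)}$. Thus
\begin{equation}\label{jensen}
1\le\mathcal L_G(ze^{-\tau})/\mathcal L_G(z)\le e^{\tau L}\qquad\text{if }\mathcal L_G(z)\ge1/V .
\end{equation}
Suppose that $u\in U$ and $\chi(u,D_+)\ge2\delta$, and use subscripts $\pm$ for values at $(u,D_\pm)$. Then $|Z_\pm/\chi_\pm|\le1/2$. By (\ref{factor}), (\ref{Z}) and (\ref{jensen}),
\begin{align*}
|Q(D_+u)-Q(D_-u)|&=|\log(1-Z_+/\chi_+)-\log(1-Z_-/\chi_-)|\\
&\le\frac2{\chi_+}\Big\{|Z_+-Z_-|+|Z_-|\Big(1-\frac{\chi_+}{\chi_-}\Big)\Big\}\le\frac{4Ld\delta}{\chi_+}.
\end{align*}
Apply this at $u,ue^{-d},ue^{-2d},\dots$ until the sequence leaves $U$. There are $O(L/d)$ steps, and $\chi(\cdot,D_+)$ increases along them. The sum telescopes to $Q(D_+u)-Q(z)$ for some $z\le bV^{-4}$. For every such $z$ we have $|Q(z)|\lesssim V^{-3}$, because $G$ and $\tilde G$ have means at most $V$. Therefore
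\[
|Q(D_+u)|\lesssim L^2\delta/\chi(u,D_+)\qquad\text{if }u\le V^4/2\text{ and }\chi(u,D_+)\ge2\delta .
\]
For $D\le D_+$ we have $\chi(uD/D_+,D_+)\ge\chi(u,D)$, since $\mathcal L_H$ is nonincreasing. Hence
\begin{equation}\label{Q}
|Q(Du)|\lesssim L^2\delta/\chi(u,D)\qquad\text{if }u\in U,\ 0<D\le D_+,\ \chi(u,D)\ge2\delta .
\end{equation}

{\it Step 4: The numerator.} Let $\Psi(u,D)=-D\,\partial\chi(u,D)/\partial D=E(DWu\,e^{-su})$. We claim that
\begin{equation}\label{Psi}
|\Psi(u,D_i)-\tilde\Psi(u,D_i)|\preceq\delta,\qquad u\in U .
\end{equation}
If $\chi(u,D_i)<L^3\delta$, this follows from (\ref{Z}) and the bound $0\le\Psi\le E(sue^{-su})\le L\chi+L/V$, which holds for both parameter values. Otherwise let $D\in[D_ie^{-1/L},D_i]$. By (\ref{jensen}), $\chi(u,D_i)\le\chi(u,D)\le e\chi(u,D_i)$. Moreover
\[
\log\frac{\tilde\chi(u,D)}{\chi(u,D)}=\log\frac{\tilde\chi(u,D_i)}{\chi(u,D_i)}+Q(Du)-Q(D_iu).
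\]
By (\ref{Z}) and (\ref{Q}), this has modulus at most $CL^2\delta/\chi(u,D_i)\le1$. So $|Z(u,D)|\lesssim L^2\delta$ on the whole interval of values of $D$, and Lemma~\ref{lem:interp} gives (\ref{Psi}).

Fourier inversion of $-\phi_s'$ gives
\[
N(y,D)=\frac2\pi\int_0^\infty\sin(ty)\,\Psi(t^2/2,D)\,\frac{dt}t ,
\]
as an improper integral. Both $\Psi$ and $u\,\partial\Psi/\partial u$ are bounded by absolute constants. For $1/V\le y\le V$, the range $t<V^{-2}$ therefore contributes $O(yV^{-2})$, and the range $t>V^2$ contributes $O(1/(yV^2))$, on integrating by parts. Both terms are $O(1/V)$, and the same is true for $\tilde N$. With (\ref{Psi}) and (\ref{Gamma}) we obtain
\[
|N-\tilde N|(y,D_i)+|g-\tilde g|(y,D_i)\preceq\delta_i,\qquad1/V\le y\le V .
\]
Thus Lemma~\ref{lem:reduce} applies with the constant function $\delta_i$.

{\it Step 5: The regret.} Let $s_i=A_i+D_iW_i$ and $\xi_i=R_i^2/s_i$. Then $\xi_i$ is chi-squared with one degree of freedom and independent of $(A_i,W_i)$, and $\psi(R_i)=E(D_iW_iR_i/s_i\mid R_i)$. Write $\psi=\psi^{(1)}+\psi^{(2)}$, where $\psi^{(1)}$ is the contribution to this conditional expectation of the event $\{W_i\le MV^{1/p},\ \xi_i\le8L\}$. For $y>0$ we have $\psi^{(1)}(y)\lesssim LV^{1/p}/y$. Since $(D_iW_iR_i/s_i)^2\le bW_i\xi_i$,
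\[
E\{\psi^{(2)}(R_i)\}^2\lesssim E\{W_iI(W_i>MV^{1/p})\}+E\{\xi_iI(\xi_i>8L)\}\lesssim V^{1/p-1/2}.
\]
Also $\min(\psi,\delta_i/f)^2\le2\psi^{(1)}\delta_i/f+2\{\psi^{(2)}\}^2$. Hence the integral in (\ref{reduce}) is $\preceq V^{1/p}\delta_i+V^{1/p-1/2}$. Averaging over $i$, and using (\ref{meandelta}) and $\gamma\ge1/2-1/p$, proves (\ref{all}). $\square$

\subsection*{Proof of Theorem~\ref{thm:spread}}

The improvement comes from error bounds that are small where $f$ is small. Let $w=\max_iD_i-\min_iD_i$, so that $1\lesssim1/w\le(m/V)^{1/2}$. Work on $\Omega$ and fix a plausible value. Fix an area $i$, and write $f(z)$, $g(z)$ and $N(z)$ for the values at $(z,D_i)$. Let
\[
\max(1/V,L\Delta)\le y\le z\le y_1 .
\]
Choose an interval $T$ of length $w/L$ that contains $D_i$ and lies within the range of the sampling variances.

Take a cell contained in $T$ and a bin $J$ contained in $[z,ze^{1/L}]$. By (C3) the cell holds $n\ge\eta m/n_0$ areas. Let $\bar P$ denote the average of $P_j$ over these areas, and let $\epsilon$ be the modulus of the average of $P_j(J)-\tilde P_j(J)$. Inequality (\ref{close}), for the vector belonging to this cell, gives
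\[
\epsilon\le2L\{\bar P(J)/n\}^{1/2}+L(\epsilon/n)^{1/2}+2\bar P(\partial J)+3L^2/n .
\]
By Lemma~\ref{lem:basic}(ii), $\Delta\le z/L$ and (\ref{Delta}),
\[
\bar P(J)\lesssim g(z)+V^{-2},\qquad\bar P(\partial J)\lesssim\frac\Delta z\{g(z)+V^{-2}h(z)\}\preceq\Delta f(z)+V^{-2}m^{-1/2}.
\]
Since $V\lesssim m$, it follows that
\[
\epsilon\preceq\zeta:=\Big\{\frac{g(z)+1/V}m\Big\}^{1/2}+\Delta f(z).
\]
By the intermediate value theorem, each cell in $T$ has in its closure a point $D$ with $|P(J,D)-\tilde P(J,D)|\preceq\zeta$. Lemma~\ref{lem:interp}, applied on $T$, shows that this difference and its derivative in $D$ are both $\preceq\zeta/w+1/V$ at $D_i$.

This holds for every bin in $[z,ze^{1/L}]$. Apply the mean value theorem on each such bin, and then Lemma~\ref{lem:interp} on $[\log z,\log z+1/L]$, to each of the functions $(g-\tilde g)(e^x,D_i)$ and $\partial_D(g-\tilde g)(e^x,D_i)$. We obtain
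\begin{equation}\label{local}
|(g-\tilde g)(z,D_i)|+|\partial_D(g-\tilde g)(z,D_i)|\preceq\Big\{\frac{g(z)}V\Big\}^{1/2}+\frac1V+\Big(\frac mV\Big)^{1/2}\Delta f(z).
\end{equation}
Since $f$ is decreasing, $f(z)\le f(y)$ and $g(z)\le y_1f(y)$. So for all $z\in[y,y_1]$ the right side of (\ref{local}) is at most
\[
\delta(y):=\Big\{\frac{y_1f(y)}V\Big\}^{1/2}+\frac1V+\Big(\frac mV\Big)^{1/2}\Delta f(y).
\]

By (\ref{tweedie}),
\[
N(y)-\tilde N(y)=N(y_1)-\tilde N(y_1)+2D_i\int_y^{y_1}\partial_D(g-\tilde g)(z,D_i)\,\frac{dz}z .
\]
The integral has modulus $\preceq\delta(y)$. Lemma~\ref{lem:basic}(iii) gives $N(y_1)^2\lesssim g(y_1)/V\le y_1f(y)/V$. Finally $\tilde N(y_1)\ge0$, so no bound on the tail of $\tilde G$ is needed here. Thus $N(y)-\tilde N(y)\preceq\delta(y)$. By (\ref{local}) also $\tilde g(y)-g(y)\preceq\delta(y)$, and Lemma~\ref{lem:reduce} applies.

We treat the three terms of $\delta(y)$ separately in (\ref{reduce}). The first contributes at most $\int_0^{y_1}(y_1/V)\,dy=y_1^2/V$. The second contributes at most $\int_0^{y_1}\psi(y)\,dy/V\le y_1^2/V$. The third contributes $\preceq V^{-\gamma}$ by (\ref{shift}). As $y_1^2/V=V^{-\gamma}$, we conclude that $E(\hat\theta_i-\theta_i^B)^2\preceq V^{-\gamma}$ for every $i$. The statement about $\rho_p^*$ now follows from Theorem~\ref{thm:lower}. $\square$

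\end{document}
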